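\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Sharp representation theorems]{Sharp Representation Theorems for Poverty Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the time-dependent general poverty index is uniformly represented by a single functional empirical process as soon as the headcount ratio and the mean deprivation satisfy the functional central limit theorem. No regularity of the income paths or distributions is needed. The condition on the deprivation is also necessary, even for the weak convergence of one index with weights bounded away from zero. We also find the exact worst-case order of the remainder in the representation of Lo and Sall. For smooth weights, a uniform law of large numbers with rate $o(n^{-1/3})$ suffices for that representation, and the rate $O(n^{-1/3})$ does not.
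\end{abstract}

\maketitle

Many poverty indices, beginning with that of Sen \cite{sen}, weight the deprivation of a household according to its rank; see the survey \cite{zheng}. When the same households are followed over time, the ranks keep changing, and inference on the whole poverty curve requires a linearization that is uniform in time.

Lo and Sall \cite{ls} gave such a result for the General Poverty Index (GPI). They represent its normalized error as the sum of a functional empirical process and a residual process. They assume strictly increasing equicontinuous distribution functions $G_t$ for the incomes $Y(t)$, continuous paths and continuously differentiable weights. Their hypothesis (HP7) further requires the ranks $U_t=G_t(Y(t))$ to satisfy
\[
\E(U_t-U_s)^2\le K|t-s|^{1+r}\quad\text{for some }r>0 .
\]
This excludes atoms, jumps, and incomes such as geometric Brownian motion. Lo, Sall and Mergane \cite{lsm} derived functional limit laws under increment conditions of the same order. Unweighted indices are treated in \cite{ls2}, relative poverty lines in \cite{sl}, and finite-dimensional consequences of the representation in \cite{portal}; see also \cite{lkd}. One could instead apply the delta method to the time-dependent empirical distribution function, whose central limit theorem was studied by Kuelbs, Kurtz and Zinn \cite{kkz}. They show, however, that it already fails for Brownian motion started at a point. In learning theory, uniform upper bounds are known for smooth L-statistics \cite{mp}, for Lipschitz images of a class \cite{cr} and for Wasserstein distances \cite{bm}. These bounds do not provide a representation or a criterion for weak convergence.

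Our aim is to determine what the representation really requires. Theorem \ref{t1} reduces it to the central limit theorem for two sample means. Theorem \ref{t2} is the converse. Theorem \ref{t3} gives the optimal remainder, including cases where no central limit theorem holds.

We now fix the notation. The households $X_1,X_2,\dots$ are independent with law $P$, the empirical measure is $P_n$, and $\alpha_n=\sqrt n(P_n-P)$. The parameter $t$ runs over a Borel subset $\T$ of a Polish space. It specifies an income $Y(t)=Y(t,X)\ge0$ with distribution function $G_t$, a poverty line $Z(t)>0$, and a function $d_t:[0,1]\to[0,1]$. Thus $t$ may be a date, or a triple (date, line, function $d$). These objects are jointly measurable in their arguments, so the suprema of our empirical processes are universally measurable \cite[Section 5.3]{dudley}. Put
\[
\gamma_t(y)=d_t\Big(\frac{Z(t)-y}{Z(t)}\Big)1_{(y\le Z(t))},\qquad
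V_t=\gamma_t(Y(t)),\qquad e_t=1_{(Y(t)\le Z(t))},
\]
\[
q_t=Pe_t,\quad q_{t,n}=P_ne_t=\frac{Q_n(t)}n,\quad S_t(v)=P(V_t>v),\quad S_{t,n}(v)=P_n(V_t>v).
\]
With $Y_{1,n}(t)\le\dots\le Y_{n,n}(t)$ the ordered incomes, the GPI with weights $a=(a_n)$ is
\[
J_n(\phi)=\sum_{j=1}^{Q_n(t)}a_n(Q_n(t),j)\,\gamma_t(Y_{j,n}(t)),\qquad \phi=(a,t).
\]

Weak convergence, Donsker classes and the outer-probability symbols $o_P^*$, $O_P^*$ are as in \cite{vw}. Subscripts $1,2$ on a function of two variables denote partial derivatives. A modulus of continuity $\omega$ refers to the maximum norm. It is taken continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(h)\ge h$ on $[0,1]$. The sign $\lesssim$ denotes inequality up to a constant factor, and $\asymp$ denotes such inequality in both directions.

\section{Fundamental Theorems}

Let $\Delta=\{(x,y):0\le y\le x\le1\}$ and $\Delta_\theta=\Delta\cap\{x\ge\theta\}$. Let $\mathcal A$ be a family of weight systems. We use the following hypotheses.

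\begin{itemize}
\item[(HW)] To each $a\in\mathcal A$ corresponds a continuous function $C$ on $\Delta$, continuously differentiable off the origin, with
\[
\varepsilon_n=\sup_{a\in\mathcal A}\ \max_{0\le l\le Q\le n}\Big|\sum_{j=1}^l a_n(Q,j)-C\Big(\frac Qn,\frac ln\Big)\Big|=o(n^{-1/2}).
\]
All the derivatives $C_1,C_2$ are bounded by a constant $M$ and, for each $\theta>0$, have a common modulus $\omega_\theta$ on $\Delta_\theta$.
\item[(HM)] Each $d_t$ is nondecreasing.
\item[(HE)] The class $\mathcal E=\{e_t:t\in\T\}$ is Donsker.
\item[(HV)] The class $\V=\{V_t:t\in\T\}$ is Donsker.
\end{itemize}

\noindent Under (HW) and (HM), define the exact index and its influence function by
\[
J(\phi)=\int_0^1C(q_t,S_t(v))\,dv,
\]
\[
\psi_\phi=e_t\int_0^1C_1(q_t,S_t(v))\,dv+\int_0^{V_t}C_2(q_t,S_t(v))\,dv .
\]

\begin{theorem}\label{t1}
Assume (HW), (HM), (HE) and (HV). Then, uniformly in $\phi\in\mathcal A\times\T$,
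\begin{equation}
\sqrt n\,(J_n(\phi)-J(\phi))=\alpha_n(\psi_\phi)+o_P^*(1).\tag{L}
\end{equation}
This process converges weakly in $\ell^\infty(\mathcal A\times\T)$ to a tight centered Gaussian process with covariance $\operatorname{Cov}(\psi_\phi,\psi_{\phi'})$.

In particular, suppose that the headcount ratio ($d\equiv1$) and the mean poverty gap ($d(u)=u$) satisfy the functional central limit theorem. Then both conclusions hold uniformly over $t$, over $a\in\mathcal A$, and over all nondecreasing $d$ with a given Lipschitz constant.
\end{theorem}

For the converse we fix one weight system and write $D_n(t)=\sqrt n(J_n(a,t)-J(a,t))$. We say that the index \emph{satisfies the CLT} if $D_n$ converges weakly in $\ell^\infty(\T)$ to a tight limit. No representation is presupposed.

\begin{theorem}\label{t2}
Assume (HW), (HM) and $\inf_tq_t>0$.

(a) Suppose that (HE) holds and that
\begin{equation}\label{pos}
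\inf\{C_2(q_t,y):t\in\T,\ 0\le y\le q_t\}>0 .
\end{equation}
Then the index satisfies the CLT if and only if (HV) holds. Hence the CLT for this one index implies (L) and the CLT for every family satisfying (HW). Moreover, with or without (HV), and with constants independent of $n$,
\begin{equation}\label{two}
1+\E\sup_t|D_n(t)|\ \asymp\ 1+\E\sup_t|\alpha_n(V_t)| .
\end{equation}

(b) The Kakwani indices of order $k>0$, including Sen's ($k=1$), do not satisfy \eqref{pos}. For each of them the CLT still implies (L) for that index, even without (HE). However, Sen's index can satisfy the CLT while (HE) holds and (HV) fails.
\end{theorem}

We turn to the representation in the form given in \cite{ls}, where $d_t$ need not be monotone. Let $I$ be an interval containing all points of $[0,1]$ within some fixed positive distance of $\{q_t:t\in\T\}$. Let $\mathcal C$ be a family of continuously differentiable functions $c$ on $I\times[0,1]$, whose partial derivatives are uniformly bounded and have a common modulus $\omega$. With $U_t=G_t(Y(t))$ and $U_{j,n}(t)=G_t(Y_{j,n}(t))$, put
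\[
J_n(c,t)=\frac1n\sum_{j=1}^nc\Big(q_{t,n},\frac jn\Big)\gamma_t(Y_{j,n}(t)),\qquad H_c(t)=P[c(q_t,U_t)V_t],
\]
\[
g_{c,t}=c(q_t,U_t)V_t+P[c_1(q_t,U_t)V_t]\,e_t,
\]
\[
\beta_n(c,t)=\frac1{\sqrt n}\sum_{j=1}^n\Big(\frac jn-U_{j,n}(t)\Big)c_2(q_t,U_{j,n}(t))\,\gamma_t(Y_{j,n}(t)).
\]
Define the remainder $\mathcal R_n$ by
\begin{equation}
\sqrt n\,(J_n(c,t)-H_c(t))=\alpha_n(g_{c,t})+\beta_n(c,t)+\mathcal R_n(c,t).\tag{R}
\end{equation}

\begin{theorem}\label{t3}
Let $n^{-1/2}\le\rho_n\to0$ and $\E\sup_t|q_{t,n}-q_t|=O(\rho_n)$.

(a) Suppose that each $G_t$ is continuous and $\E\sup_t|(P_n-P)U_t|=O(\rho_n)$. If the $d_t$ have uniformly bounded variation, then
\[
\sup_{c,t}|\mathcal R_n(c,t)|=O_P^*\big(\sqrt n\,\rho_n\,\omega(\sqrt{\rho_n})\big).
\]
If instead the $d_t$ are equicontinuous and $\rho_n=n^{-1/2}$, this supremum is $o_P^*(1)$.

(b) Assume (HW), (HM), $\inf_tq_t>\theta>0$ and $\E\sup_t|(P_n-P)V_t|=O(\rho_n)$. Suppose that the measures $P(e_t=1,V_t\in\cdot)$ have uniformly bounded densities. Then the remainder in (L) is, uniformly,
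\[
O_P^*\big(\sqrt n\,\rho_n\,\omega_\theta(\sqrt{\rho_n})+\sqrt n\,\varepsilon_n\big).
\]

(c) These orders are attained. For each $0<s\le1/2$ there is a process on $[0,1]$, with continuous paths and uniform marginals, that satisfies the assumptions of (a) and (b) with $Z=1/2$, $d(u)=u$ and $\rho_n=n^{-s}$, and has the following property. For $0<\kappa\le1$, take $c(x,y)=2-y^{1+\kappa}$ and $C(x,y)=2y-y^{1+\kappa}$ with $\varepsilon_n=0$, so that $2h^\kappa$ is a modulus. Then, with probability tending to one, the suprema of the absolute remainders in (R) and (L) both exceed a positive constant times $\sqrt n\,\rho_n^{1+\kappa/2}$.
\end{theorem}

\begin{remark}
For $\kappa$-H\"older derivatives, the remainder in (R) is therefore negligible when $\rho_n=o(n^{-1/(2+\kappa)})$, and $o$ cannot be replaced by $O$. For Lipschitz derivatives the threshold is $n^{-1/3}$.
\end{remark}

\begin{remark}\label{rw}
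Hypothesis (HW) concerns the cumulated weights, so it asks for one derivative less in the rank than \cite{ls}. We have $C=y$ for the Foster--Greer--Thorbecke and Chakravarty indices, and $C=2y-y^2$ for those of Shorrocks and Thon. The Kakwani weights are $a_n(Q,j)=Q(Q+1-j)^k/(n\sum_{i\le Q}i^k)$. Since $0\le\sum_{i\le m}i^k-m^{k+1}/(k+1)\le m^k$, they satisfy (HW) with
\[
C(x,y)=x-x(1-y/x)^{k+1},\qquad\varepsilon_n\le(k+1)/n,
\]
uniformly for $k$ in compact subsets of $(0,\infty)$. This includes $k<1$, where the weight function has unbounded derivatives.
\end{remark}

\begin{remark}\label{rs}
The theorem of \cite{ls} follows from the case $\rho_n=n^{-1/2}$ of Theorem \ref{t3}(a), and its hypotheses (HP1), (HP4) and the strict monotonicity in (HP5) are not needed. Here we read that theorem as in the restatement \cite{lsm}: the residual process uses $\partial c/\partial y$, and the error in (HP2b) is $o_P^*(n^{-3/2})$. We also take $c$, $\pi$ and their derivatives uniformly bounded, and the functions $d$ equicontinuous or monotone. For nondecreasing $d$, the assumptions of \cite{ls} imply (HE) and (HV) as well. These claims are proved at the end of the paper.
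\end{remark}

\begin{remark}\label{rb}
Theorem \ref{t1} reaches cases where the remainder in (R) is not negligible. Let $Y(t)=\exp B(t)$, $0<t\le1$, where $B$ is a standard Brownian motion, and let $Z=\exp(1)$ and $d(u)=u$. Then (HE) and (HV) hold. Yet the empirical distribution functions are not uniformly consistent, and for $c=3(1-y)^2$ the remainder in (R) is of order $\sqrt n$. This too is checked at the end.
\end{remark}

\section{PROOFS}

We start with some general tools. Let $\Lambda$ be the set of $1$-Lipschitz functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$. By Fubini's theorem,
\begin{equation}\label{dual}
(P_n-P)\varphi(V_t)=\int_0^1\varphi'(v)(S_{t,n}-S_t)(v)\,dv .
\end{equation}
The supremum of this over $\Lambda$ is $\|S_{t,n}-S_t\|_1$. The use of this norm for L-statistics of a fixed variable is well known; see for example \cite{kaji}. For a measurably parametrized class $\F$ put
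\[
r_n(\F)=\E\sup_{f,g\in\F}\alpha_n(f-g).
\]

The first lemma is a localized form of the chain rule of Chu and Raginsky \cite[Theorem 2 and Proposition 2]{cr}. We include an elementary proof, which adapts the argument of Maurer \cite{maurer}.

\begin{lemma}\label{l1}
Let $\F$ consist of $[0,1]$-valued functions whose means differ by at most $\delta$. Let $\Gamma\subset\Lambda$ have uniform diameter at most $\delta$. Then, with an absolute constant,
\[
r_n(\Gamma\circ\F)\lesssim r_n(\F)+\sqrt\delta .
\]
\end{lemma}

\begin{proof}
We may assume that $0<\delta\le2$ and that $\Gamma$ is closed. Let $\sigma_j$ be independent random signs, and put $b_n(\F)=n^{-1/2}\E\sup_f\sum_j\sigma_jf(X_j)$. Symmetrization gives $r_n\le4b_n$. Centering each $f$ and introducing an independent copy of the sample gives $b_n(\F)\le r_n(\F)+\delta/2$. It remains to compare $b_n(\Gamma\circ\F)$ with $b_n(\F)$.

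For $i\ge1$ take a $2^{-i}\delta$-net $\Gamma_i$ of $\Gamma$ with $\log|\Gamma_i|\lesssim2^i/\delta$ \cite[Theorem 2.7.1]{vw}. Let $\pi_i\varphi$ be a nearest point to $\varphi$ in $\Gamma_i$. With independent standard normal variables $N_{i,\chi}$, $\chi\in\Gamma_i$, set
\[
W(\varphi)=4\sum_{i\ge1}2^{-i}\delta\,N_{i,\pi_i\varphi}.
\]
The series converges uniformly almost surely, and $\E\sup_\Gamma W\lesssim\sum_i2^{-i}\delta(2^i/\delta)^{1/2}\lesssim\sqrt\delta$. If $2^{1-i}\delta<\|\varphi-\tilde\varphi\|_\infty\le2^{2-i}\delta$, then $\pi_i\varphi\ne\pi_i\tilde\varphi$. Therefore $\E|W(\varphi)-W(\tilde\varphi)|\ge\|\varphi-\tilde\varphi\|_\infty$ for all $\varphi,\tilde\varphi\in\Gamma$.

Fix the sample. As there are finitely many sign patterns, it suffices to consider finitely many pairs $z=(\varphi,f)$. With independent copies $W_j$ of $W$, put
\[
h_j(z)=\varphi(f(X_j)),\qquad \Xi_j(z)=2\sigma_jf(X_j)+2W_j(\varphi).
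\]
For $\tilde z=(\tilde\varphi,\tilde f)$, Jensen's inequality gives
\[
\E|\Xi_j(z)-\Xi_j(\tilde z)|\ge2\max\{|f-\tilde f|(X_j),\|\varphi-\tilde\varphi\|_\infty\}\ge|h_j(z)-h_j(\tilde z)|.
\]
The process $\Xi_j$ is symmetric. So for any real function $u$,
\begin{align*}
\E\max_z\{u(z)+\sigma_jh_j(z)\}
&=\tfrac12\max_{z,\tilde z}\{u(z)+u(\tilde z)+|h_j(z)-h_j(\tilde z)|\}\\
&\le\tfrac12\E\max_{z,\tilde z}\{u(z)+u(\tilde z)+|\Xi_j(z)-\Xi_j(\tilde z)|\}\\
&=\E\max_z\{u(z)+\Xi_j(z)\}.
\end{align*}
Replace $\sigma_jh_j$ by $\Xi_j$ for one $j$ at a time, conditioning on the other terms. Since $n^{-1/2}\sum_jW_j$ has the law of $W$, we obtain $b_n(\Gamma\circ\F)\le2b_n(\F)+2\E\sup_\Gamma W$.
\end{proof}

Take $\Gamma=\Lambda$ and use \eqref{dual}. For any family $\V$ of $[0,1]$-valued variables we get
\begin{equation}\label{w1}
\sqrt n\,\E\sup_t\|S_{t,n}-S_t\|_1\lesssim r_n(\V)+1 .
\end{equation}

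We shall also use the following fact. Suppose that processes $\xi_n$, jointly measurable in $t$ and the sample, converge weakly to a tight centered Gaussian process with Borel covariance. Suppose that changing one observation changes $\xi_n$ uniformly by $O(n^{-1/2})$. Then, for every $\epsilon>0$, there is a finite Borel partition of $\T$ whose cells $\T_0$ satisfy
\begin{equation}\label{osc}
\limsup_n\E\osc_{\T_0}\xi_n\le\epsilon,\qquad\text{where }\osc_{\T_0}\xi=\sup_{s,t\in\T_0}|\xi(s)-\xi(t)|.
\end{equation}
Indeed, $\sup_t|\xi_n(t)|$ is tight and has bounded variance by the Efron--Stein inequality, so it is bounded in $L^2$. The claim then follows from total boundedness and asymptotic equicontinuity for the standard deviation semimetric of the limit \cite[Example 1.5.10]{vw}.

\begin{lemma}\label{l2}
A uniformly bounded class is Donsker if and only if, for every $\epsilon>0$, its parameter set has a finite Borel partition such that each resulting subclass $\F_i$ satisfies $\limsup_nr_n(\F_i)\le\epsilon$. Consequently, (HV) implies that $\Lambda\circ\V$ is Donsker.
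\end{lemma}

\begin{proof}
Necessity is \eqref{osc}. For sufficiency, let $\varrho$ be the standard deviation semimetric. By the ordinary central limit theorem, each $\F_i$ has $\varrho$-diameter at most $\epsilon\sqrt{\pi/2}$. So the class is totally bounded.

Fix $\epsilon$ and a corresponding partition with $N$ cells. Let $\mathcal H_i$ be the set of centered differences $f-g-P(f-g)$ with $f,g\in\F_i$ and $\varrho(f,g)\le\delta$. Put $\zeta_i=\sup_{h\in\mathcal H_i}\alpha_n(h)$, so that $\limsup_n\E\zeta_i\le\epsilon$. The Efron--Stein inequality, followed by symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt}, gives
\[
\Var\zeta_i\le\E\sup_{h\in\mathcal H_i}(P_nh^2+Ph^2)\le2\delta^2+O(n^{-1/2}\E\zeta_i).
\]
Hence $\limsup_n\mathbb P(\max_i\zeta_i>2\epsilon)\le2N\delta^2/\epsilon^2$. This is as small as we wish, because $\delta$ is chosen after $N$. Refine the partition into finitely many sets of $\varrho$-diameter at most $\delta$. The finite-partition criterion \cite[Theorem 1.5.6]{vw} then gives asymptotic tightness.

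For the last assertion, partition $\Lambda$ into finitely many sets of diameter at most $\delta$. Partition $\T$ into cells on which $\limsup_n r_n\le\delta$ and the means $PV_t$ vary by at most $\delta$. Apply Lemma \ref{l1} to each product of cells.
\end{proof}

Finally, under (HM) the values $\gamma_t(Y_{j,n}(t))$ are nonincreasing in $j$. Those exceeding $v\ge0$ are therefore the first $nS_{t,n}(v)$, whether or not there are ties. Integrating in $v$ gives
\[
\Big|J_n(\phi)-\int_0^1C(q_{t,n},S_{t,n}(v))\,dv\Big|\le\varepsilon_n .
\]
From now on we replace $J_n(\phi)$ by this integral. Write $\dot q=q_{t,n}-q_t$ and $\dot S=S_{t,n}-S_t$. By \eqref{dual}, the remainder in (L) becomes
\begin{equation}\label{rem}
R_n=\sqrt n\int_0^1\big\{C(q_{t,n},S_{t,n})-C(q_t,S_t)-C_1(q_t,S_t)\dot q-C_2(q_t,S_t)\dot S\big\}\,dv .
\end{equation}
If $q_t$ and $q_{t,n}$ are at least $\theta$, the mean value theorem on the convex set $\Delta_\theta$ yields
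\begin{equation}\label{tay}
|R_n|\le\sqrt n\,(|\dot q|+\|\dot S\|_1)\,\omega_\theta(|\dot q|+\|\dot S\|_\infty).
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.}
The quantity $\|\dot S\|_\infty$ need not be uniformly small, so \eqref{tay} is not enough. By Lemma \ref{l2}, the class $\mathcal H=\mathcal E\cup(\Lambda\circ\V)$ is Donsker, and it contains $0$. Thus
\[
\zeta_n(\delta)=\sup\{|\alpha_n(f)|:f\in\mathcal H,\ Pf^2\le\delta\}
\]
tends to zero in probability when $n\to\infty$ and then $\delta\to0$. Also, $\eta_n=\sup_t|\dot q|$ and $w_n=\sup_t\|\dot S\|_1$ are $O_P(n^{-1/2})$.

Fix $0<h\le\theta$. Suppose first that $q_t\le2\theta$. Since $|\varphi(V_t)|\le e_t$ for $\varphi\in\Lambda$,
\[
|R_n|\le2M\sqrt n(|\dot q|+\|\dot S\|_1)\le4M\zeta_n(2\theta).
\]
Suppose now that $q_t>2\theta$ and $\eta_n\le h$. Split \eqref{rem} according to whether $|\dot S(v)|\le h$. This gives
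\[
|R_n|\le\omega_\theta(h)\sqrt n(\eta_n+w_n)+4M\sqrt n\int_0^1|\dot S|1_{(|\dot S|>h)}\,dv .
\]
By \eqref{dual}, the last term is $4M$ times the value of $\alpha_n$ at $\varphi(V_t)$, for the random function
\[
\varphi(u)=\int_0^u\operatorname{sign}(\dot S(v))1_{(|\dot S(v)|>h)}\,dv .
\]
This function belongs to $\Lambda$, and $\|\varphi\|_\infty\le w_n/h$. So the last term is at most $4M\zeta_n(w_n^2/h^2)=o_P(1)$. None of these bounds depends on $\phi$. Letting $n\to\infty$, then $h\to0$, then $\theta\to0$ proves (L).

Each $\psi_\phi$ belongs to $[-M,M]\mathcal E+M\Lambda\circ\V$. This class is Donsker by the permanence properties in \cite[Section 2.10]{vw}, which gives the weak convergence. For the last assertion, let $V^0_t=(1-Y(t)/Z(t))_+$. The deprivation associated with $d$ is $d(0)e_t+(d-d(0))(V_t^0)$. By Lemma \ref{l2}, (HV) still holds when $d$ is added to the parameter. \qed

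\medskip
\noindent\textbf{Proof of Theorem \ref{t2}(a).}
The idea is to resample only a small fraction of the households. The empirical distribution functions then move very little, at all dates. The index responds almost linearly, and Lemma \ref{l1} allows us to invert that response.

Normalize so that $M=1$. Choose $\theta>0$ with $q_t\ge3\theta$ for all $t$, and write $\omega=\omega_\theta$. Let $2b$ be the infimum in \eqref{pos}, and choose $0<\tau\le\theta$ with $\omega(\tau)\le b$. By (HE), $\E\sup_t|\alpha_n(e_t)|$ is bounded.

\emph{Step 1: a reverse inequality.} Let $0<\lambda\le\theta$ and $\lambda/2\le m/n\le\lambda$. Let $\T_0\subset\T$ be Borel, with corresponding classes $\V_0$ and $\mathcal E_0$. The constants in this step do not depend on $\lambda,m,n,\T_0$.

Take a base sample of size $n-m$, with empirical quantities $\bar q_t,\bar S_t$. Complete it with each of two independent samples of size $m$, whose empirical processes are $\alpha_m$ and $\alpha_m'$. This produces two copies $D_n,D_n'$ of the index process. The event
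\[
\Omega=\{\sup_t|\bar q_t-q_t|\le\tau\}
\]
has probability at least $1/2$ once $m\ge m_0$, say. Condition on a base sample in $\Omega$, and put
\[
\bar K_t=\int_0^1C_1(\bar q_t,\bar S_t(v))\,dv,\qquad \bar h_t(u)=\int_0^uC_2(\bar q_t,\bar S_t(v))\,dv,
\]
\[
\bar\delta=\sup_{s,t\in\T_0}\big\{|\bar K_s-\bar K_t|+\|\bar h_s-\bar h_t\|_\infty+\|S_s-S_t\|_1\big\}\le4 .
\]
For both completed samples, $(q_{t,n},S_{t,n}(v))$ is within $\lambda$ of $(\bar q_t,\bar S_t(v))$ for all $t,v$, and lies in $\Delta_\theta$. The mean value theorem gives
\begin{equation}\label{loc}
\sqrt{n/m}\,(D_n-D_n')(t)=(\alpha_m-\alpha_m')\big(\bar K_te_t+\bar h_t(V_t)\big)+\Upsilon_t,
\end{equation}
where, in terms of the two small samples,
\[
|\Upsilon_t|\le\omega(\lambda)\sqrt m\,\big(|q_{t,m}-q'_{t,m}|+\|S_{t,m}-S'_{t,m}\|_1\big).
\]
By \eqref{w1}, the conditional mean of $\sup_{\T_0}|\Upsilon_t|$ is $\lesssim\omega(\lambda)(1+r_m(\V_0))$. Moreover,
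\[
r_m(\{\bar K_te_t:t\in\T_0\})\lesssim r_m(\mathcal E_0)+\bar\delta .
\]

Next we invert $\bar h_t$. The point $(\bar q_t,\bar S_t(v))$ is within $\tau$ of $(q_t,\bar S_t(v)\wedge q_t)$, so the slope of $\bar h_t$ lies in $[b,1]$. Hence
\[
\varphi_t(z)=b\,\bar h_t^{-1}(z\wedge\bar h_t(1))
\]
belongs to $\Lambda$, and $\varphi_t(\bar h_t(V_t))=bV_t$.

We have $\|\varphi_s-\varphi_t\|_\infty\le\|\bar h_s-\bar h_t\|_\infty$. Indeed, if $bu=\varphi_s(z)>\varphi_t(z)=bu'$, then $u'<1$, and
\[
\bar h_t(u')=z\ge\bar h_s(u)\ge\bar h_s(u')+b(u-u').
\]
We also have $|P\bar h_s(V_s)-P\bar h_t(V_t)|\le\bar\delta$ for $s,t\in\T_0$. Lemma \ref{l1} therefore gives
\[
b\,r_m(\V_0)\lesssim r_m(\{\bar h_t(V_t):t\in\T_0\})+\bar\delta^{1/2}.
\]
By Jensen's inequality, the first term on the right is at most the conditional mean of $\osc_{\T_0}(\alpha_m-\alpha_m')(\bar h_t(V_t))$. Bound this oscillation by \eqref{loc} and integrate over $\Omega$. We obtain
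\[
r_m(\V_0)\lesssim\lambda^{-1/2}\E\osc_{\T_0}D_n+r_m(\mathcal E_0)+\E(\bar\delta^{1/2}1_\Omega)+\omega(\lambda)(1+r_m(\V_0)).
\]
As $r_m(\V_0)$ is finite, its occurrence on the right can be absorbed when $\lambda$ is at most a small constant $\lambda_0$. Thus
\begin{equation}\label{rev}
r_m(\V_0)\lesssim\lambda^{-1/2}\E\osc_{\T_0}D_n+r_m(\mathcal E_0)+\E(\bar\delta^{1/2}1_\Omega)+\omega(\lambda).
\end{equation}

\emph{Step 2: proof of \eqref{two}.} Take $\T_0=\T$, $\lambda=\lambda_0$ and $m=\lfloor\lambda_0n\rfloor$. Averaging over subsamples of size $m$ gives $r_n(\V)\le\sqrt{n/m}\,r_m(\V)$. So for large $n$, by \eqref{rev},
\[
\E\sup_t|\alpha_n(V_t)|\le1+r_n(\V)\lesssim1+\E\sup_t|D_n(t)| .
\]
The finitely many remaining $n$ only affect the constant. The opposite bound follows from $|D_n|\le\sqrt n(|\dot q|+\|\dot S\|_1)$ and \eqref{w1}.

\emph{Step 3: the equivalence.} Sufficiency of (HV) is Theorem \ref{t1}. Suppose conversely that the index satisfies the CLT. Theorem \ref{t1}, applied to finite subsets of $\T$, shows that the limit is centered Gaussian with the covariance of $\psi$. One observation changes $D_n$ by at most $2/\sqrt n$. So $\E\sup_t|D_n(t)|$ is bounded, and \eqref{osc} applies to $D_n$. By Step 2 and \eqref{w1}, $\sup_t\|S_{t,n}-S_t\|_1\to0$ in probability.

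Fix $\lambda\le\lambda_0$ and $\epsilon>0$. The monotone functions from $[0,1]$ to $[0,1]$ form a totally bounded subset of $L^1$. Hence there is a finite Borel partition on each cell $\T_0$ of which
\[
\limsup_n\E\osc_{\T_0}D_n\le\epsilon,\quad\limsup_mr_m(\mathcal E_0)\le\epsilon,\quad|q_s-q_t|+\|S_s-S_t\|_1\le\epsilon .
\]
Let $m\to\infty$ with $n=\lceil m/\lambda\rceil$. With probability tending to one, $|\bar q_s-\bar q_t|+\|\bar S_s-\bar S_t\|_1\le2\epsilon$ throughout the cell. On $\Omega$ this implies $\bar\delta\le2\omega(2\epsilon)+\epsilon$, by concavity of $\omega$. Now \eqref{rev} yields
\[
\limsup_mr_m(\V_0)\lesssim\lambda^{-1/2}\epsilon+\epsilon+(2\omega(2\epsilon)+\epsilon)^{1/2}+\omega(\lambda).
\]
Choose $\lambda$ small, and then $\epsilon$ small. Lemma \ref{l2} gives (HV). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}(b).}
For $p>1$ and $x,y\ge0$,
\begin{equation}\label{breg}
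\Psi_p(x,y):=x^p-y^p-py^{p-1}(x-y)\asymp(x^{p/2}-y^{p/2})^2 .
\end{equation}
Indeed, the ratio of the two sides is homogeneous of degree zero, and it extends to a positive continuous function on the segment $x+y=1$.

Let $p=k+1$ and $0<\theta<\inf_tq_t$. Split a sample of size $2n$ into two halves, marked by $'$ and $''$. Put $z=1-S_t/q_t$. Let $z',z'',\bar z$ be its empirical versions for the halves and for the whole sample, set to zero when there are no poor. By the formula for $C$ in Remark \ref{rw},
\[
R_n'=-\sqrt n\,q'_{t,n}\int_0^1\Psi_p(z',z)\,dv,
\]
and similarly for $R_n''$. The same formula gives
\[
\Pi_n:=\sqrt2D_{2n}-D_n'-D_n''=\sqrt n\int_0^1\{q'_{t,n}\Psi_p(z',\bar z)+q''_{t,n}\Psi_p(z'',\bar z)\}\,dv .
\]
If the CLT holds, $\Pi_n$ is asymptotically tight. For fixed $t$ its linear terms cancel, so $\Pi_n(t)\to0$ in probability. Hence $\sup_t\Pi_n(t)\to0$ in probability.

Suppose that $q''_{t,n}\ge\theta$, so that $q'_{t,n}\le q''_{t,n}/\theta$. Apply \eqref{breg} and the triangle inequality along $z',\bar z,z'',z$. For a constant $K$ we get
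\[
|R_n'(t)|\le K\big(\Pi_n(t)+|R_n''(t)|\big).
\]
By \eqref{tay}, Chebyshev's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality, for every $\epsilon>0$,
\[
\sup_t\mathbb P\big(q''_{t,n}<\theta\text{ or }|R_n''(t)|>\epsilon\big)\to0 .
\]
Given a first half for which $\sup_t|R_n'(t)|>2K\epsilon$, choose a $t$ with $|R_n'(t)|>2K\epsilon$. The second half is independent of this choice. So for large $n$, $\Pi_n(t)>\epsilon$ with conditional probability at least $1/2$. Therefore
\[
\mathbb P(\sup_t|R_n'(t)|>2K\epsilon)\le2\,\mathbb P(\sup_t\Pi_n(t)>\epsilon)\to0,
\]
which is (L).

For the counterexample, take events $E_i$ of probability $p_i=4^{-i}$, $i\ge1$. For $1\le l\le L_i=2^{1/p_i}$, let $E_{i,l}$ be the intersection of $E_i$ with the event that an independent fair coin, indexed by $(i,l)$, falls heads. Put $Y(i,l)=1_{E_{i,l}}$, $Z=1$ and $d(u)=u$. Everybody is poor, so (HE) holds. Sen's index is $1-P_n(E_{i,l})^2$, whence
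\[
|D_n(i,l)|\le(P_n(E_i)+p_i)\,|\alpha_n(1_{E_{i,l}})| .
\]
The first factor has second moment at most $4p_i$. Symmetrization and the subgaussian maximal inequality give $\E\max_l\alpha_n(1_{E_{i,l}})^2\lesssim p_i\log(2L_i)\lesssim1$. So $\E\max_l|D_n(i,l)|\lesssim2^{-i}$, uniformly in $n$. This is summable in $i$, and finite-dimensional convergence therefore gives the CLT.

On the other hand, $\V$ contains $L_i$ functions at mutual standard deviation distance $(p_i/2)^{1/2}$, and $p_i\log L_i=\log2$. The covering numbers of a Donsker class satisfy $\epsilon^2\log N(\epsilon)\to0$ by Sudakov's theorem \cite[Corollary 3.19]{lt}. Hence (HV) fails. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}(a).}
Let $F_{t,n}$ be the empirical distribution function of $U_t$, and put
\[
\eta_n=\sup_t|\dot q|,\quad w_n=\sup_t\int_0^1|F_{t,n}(u)-u|\,du,\quad v_n=\sup_{t,\,0\le u\le1}|F_{t,n}(u)-u| .
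\]
We have $\eta_n=O_P(\rho_n)$, and \eqref{w1} applied to $\{U_t\}$ gives $w_n=O_P(\rho_n)$. By monotonicity, a deviation of size $h$ forces a triangle of area $h^2/2$ between the graph of $F_{t,n}$ and the diagonal. So $v_n\le\sqrt{2w_n}$. Reading the same graph horizontally gives
\[
\max_j|j/n-U_{j,n}(t)|\le v_n,\qquad\frac1n\sum_j|j/n-U_{j,n}(t)|\le w_n+\frac1n .
\]
With probability tending to one, all the $q_{t,n}$ lie in $I$. Expand $c(q_{t,n},j/n)$ at $(q_t,U_{j,n}(t))$ to get
\begin{equation}\label{Rb}
n^{-1/2}|\mathcal R_n|\le(\eta_n+w_n+n^{-1})\,\omega(\eta_n+v_n)+\eta_n\big|(P_n-P)[c_1(q_t,U_t)V_t]\big| .
\end{equation}
By concavity of $\omega$, the first term is $O_P(\rho_n\omega(\sqrt{\rho_n}))$.

For the second term, note that
\[
\{U_t<G_t(y)\}\subset\{Y(t)<y\}\subset\{Y(t)\le y\}\subset\{U_t\le G_t(y)\}.
\]
Hence $|(P_n-P)f(Y(t))|$ is at most $v_n$ times the total variation of $f$. Interpolate $c_1(q_t,\cdot)$ linearly on a grid of mesh $1/N$. The error is at most $\omega(1/N)$, and the interpolant has variation at most $N\omega(1/N)$. Therefore
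\[
\big|(P_n-P)[c_1(q_t,U_t)V_t]\big|\lesssim\omega(1/N)+v_n\big(1+N\omega(1/N)\big).
\]
For $N=\lceil\rho_n^{-1/2}\rceil$ this is $O_P(\omega(\sqrt{\rho_n}))$, which proves the first claim.

Equicontinuous $d_t$ are approximated uniformly, within any $\epsilon$, by functions of uniformly bounded variation. So in that case the last factor in \eqref{Rb} is uniformly $o_P^*(1)$. This suffices when $\rho_n=n^{-1/2}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}(b).}
Let $K$ bound the densities. Then $S_t$ is $K$-Lipschitz on $[0,1]$, with $S_t(0)=q_t$ and $S_t(1)=0$.

Suppose that $\dot S(v)=h>|\dot q|$. Since $S_{t,n}\le q_{t,n}$, we have $v\ge(h-|\dot q|)/K$. Also $\dot S(u)\ge h-K(v-u)$ for $u\le v$. So $\|\dot S\|_1\ge(h-|\dot q|)^2/(2K)$. If $\dot S(v)=-h<0$, then $1-v\ge h/K$, and the same argument to the right of $v$ gives $\|\dot S\|_1\ge h^2/(2K)$. Thus
\[
\|\dot S\|_\infty\le|\dot q|+(2K\|\dot S\|_1)^{1/2}.
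\]
The result follows from \eqref{w1} and \eqref{tay}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}(c).}
We reshuffle the incomes of a small group of the poorest households many times. For $i\ge1$ put
\[
\epsilon_i=\tfrac14\,2^{-is/2},\qquad L_i=\lceil8^{2^i\epsilon_i}\rceil,\qquad T_i=[2^{-i},2^{1-i}].
\]
On $T_i$, let $\Theta$ be piecewise linear, equal to zero at the endpoints and to independent uniform $[-1,1]$ variables at $L_i$ interior knots. Let $\xi$ be uniform on $[0,1]$ and independent of $\Theta$, and let $\chi(u)=\operatorname{dist}(u,2\mathbb Z)$. Set $Y(0)=\xi$ and, for $t\in T_i$,
\[
Y(t)=\begin{cases}\epsilon_i\,\chi(\xi/\epsilon_i+\Theta(t))&\text{if }\xi\le\epsilon_i,\\ \xi&\text{otherwise.}\end{cases}
\]
The paths are continuous, since $Y=\xi$ at the endpoints of $T_i$ and $|Y-\xi|\le\epsilon_i$ on $T_i$.

As $\chi$ is even and $\Theta(t)$ is symmetric, we may give $\xi/\epsilon_i$ a random sign without changing the law of $Y(t)$. Given $\xi\le\epsilon_i$, the argument of $\chi$ is then uniform modulo $2$. So $Y(t)$ is uniform on $[0,1]$, and $U_t=Y(t)$. The variable $e_t=1_{(\xi\le1/2)}$ does not depend on $t$.

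Let $M_i=\sup_{t\in T_i}|P_n(Y(t)-\xi)|$. Clearly $\E M_i\le\epsilon_i^2$. The centered variable $Y(t)-\xi$ is an $\epsilon_i$-Lipschitz function of $1_{(\xi\le\epsilon_i)}\Theta(t)$ that vanishes at zero. Symmetrization and contraction give
\[
\E M_i\le\frac{4\epsilon_i}n\,\E\sup_{t\in T_i}\Big|\sum_j\sigma_j1_{(\xi_j\le\epsilon_i)}\Theta_j(t)\Big|
\le\frac{4\epsilon_i}n\sqrt{2n\epsilon_i\log(2L_i)},
\]
because the supremum is attained at a knot. As $s\le1/2$, it follows that
\[
\E M_i\lesssim2^{-is}\min\{1,(2^i/n)^{1/2}\}\le n^{-s}.
\]
By the Efron--Stein inequality, $\Var M_i\le2\epsilon_i^3/n$. Hence
\[
\E\sup_iM_i\le\sup_i\E M_i+\sum_i(\Var M_i)^{1/2}\lesssim n^{-s}.
\]
This is the required rate for $\{U_t\}$. Lemma \ref{l1} transfers it to $V_t=(1-2Y(t))_+$, whose density on the poor is $1/2$.

Now let $2^{i-1}<n\le2^i$, $\epsilon=\epsilon_i$ and $N=\#\{j\le n:\xi_j\le\epsilon\}$. With probability tending to one, $0.9n\epsilon\le N\le2n\epsilon$. Given the $\xi_j$, the incomes of these $N$ households at the knots of $T_i$ are independent and uniform on $[0,\epsilon]$. Moreover $L_i2^{-N}\ge2^{2^i\epsilon}\to\infty$. So with probability tending to one there is a knot $t$ at which all $N$ incomes are at most $\epsilon/2$.

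With $p=1+\kappa$, the two remainders at this $t$ are
\[
R_n=-2\sqrt n\int_0^{1/2}\Psi_p(F_{t,n}(y),y)\,dy,
\]
\[
\mathcal R_n=-\frac1{\sqrt n}\sum_j\Psi_p\Big(\frac jn,U_{j,n}(t)\Big)\gamma_t(Y_{j,n}(t)).
\]
The function $\Psi_p$ is nonnegative. In the integral keep only $0.5\epsilon\le y\le0.7\epsilon$, where $F_{t,n}(y)\ge0.9\epsilon$. In the sum keep only $0.7n\epsilon\le j\le0.9n\epsilon$, where $U_{j,n}(t)\le\epsilon/2$ and $\gamma_t(Y_{j,n}(t))\ge3/4$. By \eqref{breg}, both remainders exceed in absolute value a constant times $\sqrt n\,\epsilon^{2+\kappa}\asymp\sqrt n\,\rho_n^{1+\kappa/2}$. \qed

\medskip
\noindent\textbf{Proof of Remarks \ref{rs} and \ref{rb}.}
Under the assumptions of \cite{ls}, the map $(t,y)\mapsto G_t(y)$ is continuous, so $U$ has continuous paths. By (HP7) and Kolmogorov's criterion, $|U_t-U_s|\le\Xi|t-s|^{2b}$ for some $b>0$ and some square integrable $\Xi$. If $|t-s|\le h$ and $u\le G_t(y)\le u+h$, then
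\[
1_{(U_s+\Xi h^{2b}<u)}\le1_{(Y(t)<y)}\le1_{(Y(t)\le y)}\le1_{(U_s-\Xi h^{2b}\le u+h)} .
\]
The outer indicators differ with probability at most $\mathbb P(\Xi>h^{-b})+h+2h^b$. So the class of all the inner indicators has polynomial bracketing numbers, and it is Donsker \cite[Theorem 2.5.6]{vw}.

The functions $e_t$, $1-U_t$ and, under (HM), $V_t$ are nonincreasing $[0,1]$-valued functions of $Y(t)$. They are uniform limits of convex combinations of these indicators and the constants $0,1$. Hence they form Donsker classes \cite[Theorems 2.10.2 and 2.10.3]{vw}, and Theorem \ref{t3}(a) applies with $\rho_n=n^{-1/2}$. By asymptotic equicontinuity, the largest proportion of tied incomes is $o_P(n^{-1/2})$, uniformly in $t$. So in $\beta_n$ we may replace $j/n$ by the empirical distribution function at $Y_{j,n}(t)$, as is done in \cite{ls}.

By (HP2) and (HP6), the index of \cite{ls} equals, up to $o_P^*(n^{-1/2})$, either $J_n(c,t)$ or $J_n(c,t)/J_n(\pi,t)$, where the denominator is formed with $d\equiv1$. The denominator is $\int_0^{q_{t,n}}\pi(q_{t,n},u)\,du+O(1/n)$, so its error is $O_P^*(n^{-1/2})$, and its limit is bounded below. The numerator is uniformly consistent, by the estimates following \eqref{Rb} with $c$ in place of $c_1$. Expanding the quotient and applying (R) to both terms gives the representation of \cite{ls}.

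In Remark \ref{rb}, $B$ is $1/3$-H\"older with a square integrable constant. The gap is a Lipschitz function of $B(t)$, and the densities of $B(t)$ near $1$ are bounded uniformly in $t$. Bracketing as above gives (HV) and (HE). By Blumenthal's zero--one law, for each $n$ there is almost surely a $t$ with $0<B_j(t)<1/2$ for all $j\le n$. At that date every $U_{j,n}(t)$ exceeds $1/2$, so $v_n\ge1/2$. Every deprivation exceeds $1-\exp(-1/2)$, and for $n\ge4$
\[
\mathcal R_n=\frac3{\sqrt n}\sum_j\Big(\frac jn-U_{j,n}(t)\Big)^2\gamma_t(Y_{j,n}(t))\asymp\sqrt n .
\]
This completes the proofs. \qed

\begin{thebibliography}{99}
\bibitem{bm} D. Bartl and S. Mendelson (2026). On the structure of marginals in high dimensions. arXiv:2603.17291.
\bibitem{cr} Y. Chu and M. Raginsky (2023). A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474.
\bibitem{dudley} R. M. Dudley (1999). \emph{Uniform Central Limit Theorems}. Cambridge University Press.
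\bibitem{kaji} T. Kaji (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572.
\bibitem{kkz} J. Kuelbs, T. Kurtz and J. Zinn (2013). A CLT for empirical processes involving time-dependent data. \emph{Ann. Probab.} 41, 785--816.
\bibitem{lt} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{lkd} G. S. Lo, T. A. Kpanzou and G. B. O. Da (2025). General asymptotic representations of indexes based on the functional empirical process and the residual functional empirical process and applications. arXiv:2508.04905.
\bibitem{portal} G. S. Lo, P. D. Mergane, T. A. Kpanzou and M. C. Haidara (2018). Asymptotic representations of statistics in the functional empirical process: a portal and some applications. arXiv:1803.09055.
\bibitem{ls} G. S. Lo and S. T. Sall (2010). Asymptotic representation theorems for poverty indices. \emph{Afr. Stat.} 5, 238--244. arXiv:1405.5578.
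\bibitem{ls2} G. S. Lo and S. T. Sall (2010). Uniform weak convergence of the time-dependent poverty measures for continuous longitudinal data. \emph{Braz. J. Probab. Stat.} 24, 457--467.
\bibitem{lsm} G. S. Lo, S. T. Sall and P. D. Mergane (2013). Functional weak laws for the weighted mean losses or gains and applications. arXiv:1306.5431.
\bibitem{maurer} A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, Springer, 3--17.
\bibitem{mp} A. Maurer and M. Pontil (2019). Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911.
\bibitem{sl} C. T. Seck and G. S. Lo (2017). Uniform weak convergence of poverty measures with relative poverty lines. arXiv:1711.06249.
\bibitem{sen} A. K. Sen (1976). Poverty: an ordinal approach to measurement. \emph{Econometrica} 44, 219--231.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
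\bibitem{zheng} B. Zheng (1997). Aggregate poverty measures. \emph{J. Econom. Surveys} 11, 123--162.
\end{thebibliography}

\end{document}
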